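# Queries and Circuit Minimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concept learning, queries, circuit minimization, polynomial hierarchy

**Abstract.** We study the exact identification of Boolean circuits when the answer must be about as small as the unknown circuit. We prove that deciding whether a given circuit has an equivalent with at most $s$ gates is $\Sigma_2^p$-complete under many-one reductions. This settles, for general circuits, the minimization question that led to the polynomial hierarchy. It remains $\Sigma_2^p$-hard to distinguish $s$ gates from more than $(1+\epsilon)s$ gates, for an absolute constant $\epsilon>0$. Consequently, membership, equivalence, subset, superset, disjointness, and exhaustiveness queries together do not suffice to find a nearly smallest circuit in polynomial time, unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$. For two combinations of four query types we prove an exponential lower bound with no assumption.

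## 1. Introduction

A learner that is to replace an expert's rule should produce a rule that is correct and not much larger than necessary. Angluin (1988) builds this requirement into her study of queries by fixing a hypothesis space that contains both the unknown concept $L_*\subseteq U$ and the learner's answer. She considers six questions that the learner may ask:

- *Membership.* Is the point $x$ in $L_*$?
- *Equivalence.* Is $L=L_*$?
- *Subset.* Is $L\subseteq L_*$?
- *Superset.* Is $L\supseteq L_*$?
- *Disjointness.* Is $L\cap L_*=\emptyset$?
- *Exhaustiveness.* Is $L\cup L_*=U$?

A negative reply to any of the last five comes with a counterexample. Angluin describes one specially constructed space, the double sunflower, in which all six queries fail. She also shows that a majority-vote strategy needs few queries in any finite space, provided it may use hypotheses from outside that space.

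We ask what happens in the most general of the usual spaces, the circuits with at most $s$ gates. Bshouty, Cleve, Gavaldà, Kannan, and Tamon (1996) show that subset and superset queries identify circuits in randomized polynomial time. Their algorithm approximates the majority vote, so its answer is polynomially larger than the target. Can a learner stay within the original size?

NP-hardness results of the kind proved by Pitt and Valiant (1988) and Feldman (2009) cannot answer this question, because the queries themselves can solve problems in NP. The answer depends on the *minimum equivalent circuit* problem: given a circuit and an integer $s$, is there an equivalent circuit with at most $s$ gates?

The corresponding problem for formulas was the motivating example for the polynomial hierarchy (Meyer & Stockmeyer, 1972). Umans (2001) proved it $\Sigma_2^p$-complete for DNF formulas. Buchfuhrer and Umans (2011) proved it $\Sigma_2^p$-complete under Turing reductions for unrestricted formulas. The case of circuits remained open, and we know of no later resolution.

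We prove completeness for circuits, with a constant-factor gap, in Section 4. Sections 2 and 3 supply the tools, and Section 5 gives the consequences for learning.

### 1.1 An example: Reading a bit from a network

Suppose some connected set $T$ of the $N$ stations in a network is switched on. Each active station holds a bit, and neighboring active stations check that their bits agree. If all the checks succeed, we wish to read the common bit.

Consulting every station takes about $2N$ gates. Suppose, however, that only certain sets $T$ are permitted, and that a small set $W$ meets all of them. Then about $2|W|$ gates suffice. Whether there *exists* a small $W$ that meets *every* permitted $T$ is a typical $\Sigma_2^p$ question.

The obstacle is that an optimal circuit need not perform the checks in the way we intend. It might reorganize them and obtain the common bit along the way. Our main tool forces a nearly optimal circuit with one output to contain almost all of a prescribed list of intermediate results.

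### 1.2 Circuits and exact identification

A *circuit* is an acyclic network whose nodes are variables and gates. Each gate has two incoming wires and may compute any Boolean function of them. The *fan-out* of a node is its number of outgoing wires. A *standard circuit* has only binary AND, binary OR, and NOT gates, all of which are counted. It is a special case of a circuit.

Our constructions use standard circuits and our lower bounds hold for all circuits. The results therefore hold under either convention, and also when NOT gates are free.

We identify a Boolean function with the set of points at which it is 1. Let $H(n,s)$ be the space of functions of $n$ variables that have circuits with at most $s$ gates. An algorithm *exactly identifies* this space if, given $n$, $s$, and queries about any $L_*\in H(n,s)$, it outputs a circuit for $L_*$, whichever counterexamples it receives. Polynomial time means polynomial in $n$ and $s$.

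Unless we say otherwise, the input to a query other than membership may be any circuit. It may even have additional variables, which $L_*$ is understood to ignore. This freedom only strengthens the lower bounds.

The class $\Sigma_2^p$ is $\mathrm{NP}^{\mathrm{NP}}$. Its standard complete problem is to decide the truth of a sentence

$$\Psi=\exists w\,\forall y\;\psi(w,y),$$

where $\psi$ is a propositional formula. Throughout the paper $\epsilon=10^{-13}$. We make no attempt to optimize constants.

## 2. Circuits with many outputs

A gate whose value is required as an output cannot be optimized away. Ilango, Loff, and Oliveira (2020) use this observation to prove that minimizing a circuit with many outputs, given its truth table, is NP-hard under randomized reductions. They make the gates of a fixed circuit into outputs, so that only the number of additional gates is in question. We borrow this idea in Section 4.

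A concept has just one output, so we need a way to merge outputs while accounting for every gate.

### 2.1 Chains

Let $f_1,\ldots,f_M$ be functions of a tuple of variables $x$, and let $\ell_1,\ldots,\ell_M$ be positive integers. For $1\le t\le \ell_i$ introduce a *pair* of new *chain variables* $a_{i,t},b_{i,t}$. Define

$$h_{i,0}=f_i,\qquad h_{i,t}=(h_{i,t-1}\wedge a_{i,t})\vee b_{i,t},\qquad F=\bigwedge_{i=1}^M h_{i,\ell_i}.$$

We call $h_{i,\ell_i}$ *chain $i$*, and we call $F$ the *merge* of the $f_i$ with lengths $\ell_i$. There are $Z=2\sum_i\ell_i$ chain variables. Once the $f_i$ have been computed, $Z+M-1$ further AND and OR gates compute $F$.

The *default* value of an $a$-variable is 1, and that of a $b$-variable is 0. If all the variables of chain $i$ have default values, the chain equals $f_i$. Otherwise its value is decided by the last non-default variable in the order $a_{i,1},b_{i,1},a_{i,2},\ldots$. The value is 0 if this is an $a$-variable and 1 if it is a $b$-variable.

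### 2.2 Recovering the outputs

Say that a circuit *displays* $f$ if one of its nodes computes $f$ or $\neg f$.

**Lemma 1** *Suppose $f_1,\ldots,f_M$ are nonconstant and no two are equal or complementary. Suppose their merge $F$ has a circuit with $S$ gates, and let $e=S-Z+1$. Then there is a set $I\subseteq\{1,\ldots,M\}$ with*

$$\sum_{i\notin I}\ell_i\le 20e,$$

*and a circuit on the variables $x$ with at most $e-|I|$ gates that displays $f_i$ for every $i\in I$.*

PROOF: The conclusion only becomes stronger as $S$ decreases, so we may take a smallest circuit for $F$. The function $F$ depends on every chain variable and on at least one $x$-variable. Hence the output is a gate of fan-out 0, and every other gate and every chain variable has positive fan-out.

*Dividing the circuit into modules.* This step adapts the decomposition of formulas used by Nechiporuk (1966).

Let $e_0\ge1$ be the number of wires leaving $x$-variables. There are $2S$ wires in all, so

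$$e_0+\sum_v(\text{fan-out}(v)-1)=2S-(Z+S-1)=e,$$

where $v$ ranges over the chain variables and the gates other than the output.

Cut every wire that leaves an $x$-variable or a node of fan-out at least 2. At the receiving end of each cut wire put a leaf, called a *stub*, that carries the wire's value. By the equation above there are at most $2e$ stubs.

The gates, chain variables, and stubs now form a forest. Its roots are the output and the gates and chain variables of fan-out at least 2. There are at most $1+(e-e_0)\le e$ trees.

Mark each stub, and each gate that has a stub below it in its tree. At most $2e$ gates have two marked inputs, since a tree has no more such gates than stubs. The gates with exactly one marked input form disjoint maximal paths. Each path begins immediately above a stub or above a gate with two marked inputs, so there are at most $4e$ paths.

A *module* is either one of these paths together with the unmarked subtrees feeding it, or an entire tree without stubs. There are at most $5e$ modules, and each chain variable lies in exactly one.

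In the original circuit, every wire leaving a module leaves from its top node. Exactly one wire enters a path module; let $u$ be its value. For a module without stubs put $u=0$. The top node has the value $\sigma(u)$, where $\sigma$ is one of the four maps $\{0,1\}\to\{0,1\}$ and is determined by the variables in the module. Since the circuit is acyclic, we have the following property.

(∗) *If the variables outside a module are fixed, then $u$ is fixed, and the output of the circuit is determined by $\sigma(u)$.*

*Few pairs are split.* Call a pair *split* if its two variables lie in different modules. We claim that a module contains the $a$-variables of at most four split pairs.

Suppose it contains five, and let $J$ be the set of chains to which these five belong. Consider five assignments to the variables of the module. In each, one of the five $a$-variables is 0, the other variables of chains in $J$ have default values, and the variables of chains outside $J$ are 1.

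Two of these assignments give the same map $\sigma$. Say that the first sets $a_{i,t}=0$ and the second sets $a_{j,t'}=0$, with $t<t'$ if $i=j$. Assign the variables outside the module as follows.

- Choose $x$ with $f_j(x)=1$.
- Set the variables of chains other than $j$ to 1.
- Give the variables of chain $j$ default values, except that $b_{i,t}=1$ if $i=j$.

Under the second assignment chain $j$ is 0. Under the first, chain $i$ is 1 because $b_{i,t}=1$ and all its later $a$-variables are 1. If $j\ne i$, chain $j$ equals $f_j(x)=1$. Every remaining chain has all its $a$-variables equal to 1 and some $b$-variable equal to 1. For a chain in $J$, that $b$-variable is supplied by its split pair.

Thus $F$ is 1 under the first assignment and 0 under the second, contrary to (∗). This proves the claim.

There are therefore at most $20e$ split pairs. Let $I$ be the set of chains that have an unsplit pair. Then $\sum_{i\notin I}\ell_i\le20e$.

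*An unsplit pair locates $f_i$.* Choose one pair $(a_i,b_i)$ in each chain, taking an unsplit pair when $i\in I$. Let $\beta$ be the assignment that sets every chosen $b_i$ to 1 and gives all other chain variables default values.

Fix $i\in I$ and consider the module containing $a_i$ and $b_i$. Keep the other chain variables as in $\beta$, and give $(a_i,b_i)$ the values $(1,1)$, $(0,0)$, and $(1,0)$ in turn. The function $F$ becomes $1$, $0$, and $f_i$, respectively. Let $\sigma_1,\sigma_0,\sigma_*$ be the corresponding maps. The value $u=u(x)$ is the same in all three cases.

By (∗), for every $x$ we have $\sigma_0(u(x))\ne\sigma_1(u(x))$, and

$$f_i(x)=1\iff\sigma_*(u(x))=\sigma_1(u(x)).$$

So $f_i$ is a function of $u$. Since $f_i$ is nonconstant, $u$ is $f_i$ or $\neg f_i$. In particular, the module is a path module, and different members of $I$ have different modules. Moreover $\sigma_0=\neg\sigma_1$, and the three maps are distinct.

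We next show that $\sigma_1$ is constant. Each of the three maps is a composition with one factor for each gate on the path. That factor is determined by the value of the unmarked subtree feeding the gate. The variables $a_i$ and $b_i$ lie in different subtrees, since otherwise at most two maps could occur.

Hence the factor of $\sigma_*$ at the gate above $b_i$ is a factor of $\sigma_0$, and its other factors are factors of $\sigma_1$. If $\sigma_1$ were a bijection, then $\sigma_0$ and all these factors would be bijections. This would make $\sigma_*$ a third bijection of $\{0,1\}$, which is impossible.

Under $\beta$, then, a nonconstant function enters the path and a constant leaves it. Some gate on the path has exactly one constant input and a constant value.

*Counting the gates that disappear.* Apply $\beta$, so that each node computes a function of $x$. Define three counts:

- $A$ is the number of gates with two constant inputs.
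- $B$ is the number with exactly one constant input and a nonconstant value.
- $C$ is the number with exactly one constant input and a constant value.

We have just shown that $C\ge|I|$. There are at least $Z+A+C$ constant nodes, and each except the output has an outgoing wire. Exactly $2A+B+C$ wires leave constant nodes. Therefore

$$2A+B+C\ge Z+A+C-1,$$

which gives $A+B\ge Z-1$, and hence $A+B+C\ge Z-1+|I|$.

At most $S-(Z-1)-|I|=e-|I|$ gates have two nonconstant inputs. Keep only these. By induction along the circuit, each nonconstant node equals an $x$-variable, a retained gate no later than itself, or the negation of one of these. We may therefore rewire the retained gates, absorbing negations into their operations. The resulting circuit displays every $f_i$ with $i\in I$. This proves Lemma 1. ■

With long chains nothing is lost. Let $\mu$ be the least number of gates needed to display all the $f_i$. If every $\ell_i$ exceeds $20(\mu+M)$, then Lemma 1 shows that a smallest circuit for $F$ has exactly $\mu+Z+M-1$ gates.

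## 3. Hitting connected sets

We now construct the network and the permitted sets of Section 1.1.

### 3.1 The network

We use the graphs of Gabber and Galil (1981), in the form given by Hoory, Linial, and Wigderson (2006, Section 8). For each perfect square $N$ there is an 8-regular multigraph on $N$ vertices, constructible in time polynomial in $N$, whose second eigenvalue is at most $5\sqrt2$. Every set $Y$ of at most $N/2$ vertices consequently has at least $(8-5\sqrt2)|Y|/2$ outgoing edges. It thus has at least $|Y|/20$ neighbors outside $Y$.

Let $G_N$ be this graph with loops and repeated edges removed, and let $V$ be its vertex set. Call $T\subseteq V$ *giant* if it induces a connected subgraph and $|T|\ge3N/4$. The following property is standard.

**Lemma 2** *Every set $X\subseteq V$ with $|X|\le N/100$ is disjoint from some giant set.*

PROOF: Delete $X$ from the graph. Let $Y$ be a union of components of what remains, with $|Y|\le N/2$. Its outside neighbors lie in $X$, so $|Y|\le20|X|\le N/5$.

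If every component had at most $N/2$ vertices, each would have at most $N/5$. Adding them one at a time would then give a union of size in $(N/5,2N/5]$, a contradiction. So one component $T$ has more than $N/2$ vertices. The others together have at most $N/5$, and $|V-T|\le N/5+N/100<N/4$. ■

### 3.2 The permitted sets

For a tuple of bits $r=(r_j)_{j\in V}$, let $T(r)=\{j:r_j=1\}$. A circuit $\chi(r,y)$ *describes* the family of all sets $T(r)$ such that $\chi(r,y)=1$ for some $y$.

Umans (1999) uses dispersers to create gaps in succinct covering problems. The next lemma follows that approach, using a simple concatenated code.

**Lemma 3** *From a sentence $\Psi=\exists w\,\forall y\;\psi(w,y)$ one can compute in polynomial time a perfect square $N\ge10^5$ and a circuit describing a family $\mathcal F$ of giant sets of $G_N$, with these properties.*

*(a) If $\Psi$ is true, some nonempty set of at most $N/10^4$ vertices meets every member of $\mathcal F$.*

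*(b) If $\Psi$ is false, $\mathcal F$ contains every giant set.*

PROOF: Let $m\ge1$ be the length of $w$. Let $Q$ be the least power of 4 that is at least $10^4m$, and let $K$ be the field with $q=Q^2$ elements. Let $\pi$ be a $\mathrm{GF}(2)$-linear map from $K$ onto a space $K'$ with $Q$ elements. Put $N=q^2Q$ and identify $V$ with $K\times K\times K'$.

For a binary string $p=p_1\cdots p_i$ with $1\le i\le m$, define

$$\phi_p(\xi)=\xi^i+\sum_{j=1}^i p_j\xi^{j-1},\qquad B_p=\{(\xi,\eta,\pi(\eta\,\phi_p(\xi))):\xi,\eta\in K\}.$$

Each $B_p$ has $q^2$ elements. For $p\ne p'$, the polynomials $\phi_p$ and $\phi_{p'}$ agree at no more than $m$ values of $\xi$. At any other $\xi$, the third coordinates agree for exactly a $1/Q$ fraction of the values of $\eta$. Thus

$$|B_p\cap B_{p'}|\le q^2(m/q+1/Q)\le2q^2/Q.$$

The union of any $Q/2$ of these sets has size at least

$$\frac Q2\,q^2-\binom{Q/2}{2}\frac{2q^2}{Q}>\frac N4.$$

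Hence a giant set is disjoint from fewer than $Q/2$ of them.

For $w\in\{0,1\}^m$, let $W_w$ be the union of the sets $B_p$ over the nonempty prefixes $p$ of $w$. Then $|W_w|\le mq^2\le N/10^4$.

Given a giant set $T$, we can list in polynomial time all $w$ with $W_w\cap T=\emptyset$. We extend prefixes one bit at a time, discarding $p$ whenever $B_p$ meets $T$. Fewer than $Q/2$ prefixes survive at each length.

Let $\mathcal F$ consist of the giant sets $T$ such that each listed $w$ has some $y$ making $\psi(w,y)$ false. One such $y$ for each listed $w$ is a certificate that can be checked in polynomial time. So a circuit describing $\mathcal F$ can be constructed in polynomial time.

If $\forall y\,\psi(w,y)$ holds for some $w$, then this $w$ is not listed for any member of $\mathcal F$, and $W_w$ meets every member. If it holds for no $w$, every giant set has a certificate. This proves Lemma 3. ■

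## 4. Minimum equivalent circuits

This section proves our main theorem.

**Theorem 1** *From a sentence $\Psi=\exists w\,\forall y\;\psi(w,y)$ one can compute in deterministic polynomial time a standard circuit $D$ with one output and an integer $s$, with these properties.*

*(a) If $\Psi$ is true, $D$ is equivalent to a standard circuit with at most $s$ gates.*

*(b) If $\Psi$ is false, every circuit equivalent to $D$ has more than $(1+\epsilon)s$ gates.*

*In particular, the minimum equivalent circuit problem is $\Sigma_2^p$-complete under many-one reductions.*

### 4.1 The construction

Let $N\ge10^5$ be a perfect square, and let $\chi(r,y)$ describe a family $\mathcal F$ of giant sets of $G_N$. Put $k=\lfloor N/10^4\rfloor$. Let $E$ be the set of ordered pairs of adjacent vertices, so that $|E|\le8N$.

Introduce a variable $z_{jl}$ for each $(j,l)\in E$. Construct a standard circuit $\chi'(r,y,z)$ that is 1 exactly when $\chi(r,y)=1$ and $z_{jl}=\neg(r_j\wedge r_l)$ for all $(j,l)\in E$. Let $R$ be its number of gates.

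We take $R$ copies of a checking circuit. The copies share $r,y,z$, and each has its own variables $v_j,v'_j$ for $j\in V$. One copy consists of the following gates.

- For each $(j,l)\in E$, an *edge gate* $v_j\vee v'_l$ and a *clause gate* $(v_j\vee v'_l)\vee z_{jl}$.
- The $|E|-1$ gates that conjoin the clause gates one at a time. Call the final result $P$.
- For each $j\in V$, a *product gate* $v_j\wedge v'_j$.
- The $N-1$ gates that disjoin the product gates one at a time. Call the final result $P'$.

A copy has $d=3|E|+2N-2$ gates, and $d+1\le26N$. We call the $Rd$ functions computed by the gates of all the copies the *checks*.

Each check depends on every variable below its gate. For a partial conjunction, this is seen by setting all but one of its $z$-variables to 1. These sets of variables are pairwise different, and each has at least two elements. So no check is a constant or a literal, and no two checks are equal or complementary.

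For a nonempty $W\subseteq V$, define the *reading* of copy $c$ by

$$g^W_c=\chi'\wedge P\wedge\neg P'\wedge\bigvee_{j\in W}(r_j\wedge v_j),$$

where $P$, $P'$, and the $v_j$ belong to copy $c$.

Let $\ell=10^7$. Let $F_W$ be the merge of the $M=R(d+1)$ checks and readings, using length $\ell$ for each check and length $\ell N$ for each reading. The variables of $F_W$ do not depend on $W$. The number of chain variables is

$$Z=2\ell R(d+N)\le54\ell RN.$$

Finally, put

$$s=Z+M-1+Rd+R(2k+4).$$

**Lemma 4** *If $1\le|W|\le k$, then $F_W$ has a standard circuit with at most $s$ gates. For every nonempty $W$ we have $F_W\subseteq F_V$. The two functions can differ only at points where $T(r)\in\mathcal F$ and $T(r)\cap W=\emptyset$.*

PROOF: We use $R$ gates for $\chi'$, $Rd$ for the checks, at most $2k+3$ for each reading, and $Z+M-1$ for the merge. The total is at most $s$.

The inclusion holds because $g_c^W\le g_c^V$ and the merge is monotone in its arguments.

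Both readings of a copy are 0 unless $\chi'\wedge P\wedge\neg P'$ holds, so suppose it does. Then $T=T(r)$ belongs to $\mathcal F$. For adjacent $j,l\in T$ we have $z_{jl}=0$, and hence $v_j\vee v'_l=1$. If $v_l=1$, then $P'=0$ forces $v'_l=0$, and so $v_j=1$.

Since $T$ is connected, $v_j$ has the same value for all $j\in T$. If $W$ meets $T$, both readings equal this value. ■

### 4.2 The lower bound

**Lemma 5** *If $\mathcal F$ contains every giant set, then every circuit for $F_V$ has more than $(1+\epsilon)s$ gates.*

PROOF: Write $g_c$ for $g_c^V$. Say that the variables $v_j$ and $v'_j$ of copy $c$ *touch* vertex $j$ in copy $c$. Say that the edge check $v_j\vee v'_l$ of copy $c$ touches $j$ and $l$ in that copy. All other variables and checks touch nothing.

We first prove the following claim: *if a collection of variables and checks touches at most $N/100$ vertices in copy $c$, then its values do not determine $g_c$.*

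By Lemma 2 there is a giant set $T$ avoiding the touched vertices. Fix $r,y,z$ so that $T(r)=T$ and $\chi'=1$. Given bits $\gamma_1,\ldots,\gamma_R$, assign the variables of each copy $c'$ by

$$(v_j,v'_j)=\begin{cases}(\gamma_{c'},\neg\gamma_{c'})&\text{if }j\in T,\\(0,0)&\text{if }j\notin T.\end{cases}$$

All clause gates and their conjunctions are then 1. All product gates and their disjunctions are 0. Thus $g_{c'}=\gamma_{c'}$ for every $c'$. Changing $\gamma_c$ changes $g_c$, but the only variables and checks it can change are those touching a vertex of $T$ in copy $c$. This proves the claim.

The same assignments show that the readings are nonconstant and that no two are equal or complementary. By the claim, no reading is equal or complementary to a check or a variable. So Lemma 1 applies to $F_V$.

Suppose $F_V$ has a circuit with $S\le(1+\epsilon)s$ gates. We have $s\le10^9RN$, so $\epsilon s\le RN/10^4$. Also $2k+4\le N/4000$. Therefore

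$$e=S-Z+1\le M+Rd+\frac{RN}{2000}\le53RN.$$

Take the set $I$ and the circuit given by Lemma 1. Call a check or reading *lost* if its index is not in $I$. The lost functions have total chain length at most $1060RN$. Hence their number $\lambda$ satisfies

$$\lambda\le\frac{1060RN}{\ell}\le\frac{RN}{4000}.$$

Since each reading has chain length $\ell N$, at most $1060R/\ell\le R/2$ readings are lost.

The new circuit has at most $e-(M-\lambda)$ gates. For each check that is not lost, designate one gate that computes it or its negation. These gates are distinct, and there are at least $Rd-\lambda$ of them. Call the other gates *spare*. The number of spare gates is at most

$$e-M-Rd+2\lambda\le\frac{RN}{1000}.$$

Call a variable or designated gate a *source* if it feeds a spare gate. There are at most $RN/500$ sources, and their values determine the values of all spare gates. A reading that is not lost is displayed at a spare gate, so the sources determine it.

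Each source touches at most two vertices, in at most one copy. Summed over the copies, the number of touched vertices is therefore at most $RN/250$. At least $R/2$ copies have readings that are not lost. In one of these copies the sources touch at most $N/125$ vertices. This contradicts the claim and proves Lemma 5. ■

PROOF OF THEOREM 1: Apply Lemma 3 to $\Psi$ and carry out the construction of Section 4.1. Let $D$ be the standard circuit for $F_V$ given by its definition. All of this takes polynomial time.

If $\Psi$ is true, some $W$ with $1\le|W|\le k$ meets every member of $\mathcal F$. By Lemma 4, $F_V$ equals $F_W$ and has a standard circuit with at most $s$ gates. If $\Psi$ is false, Lemma 5 gives (b).

Finally, the minimum equivalent circuit problem is in $\Sigma_2^p$. One guesses a circuit with at most $s$ gates, no larger than the given one, and verifies that the two agree at every point. ■

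## 5. Identifying circuits with queries

### 5.1 A lower bound for all six queries

Aizenstein, Hegedüs, Hellerstein, and Pitt (1998) derive negative results for query learning from the hardness of recognizing the functions in a class. We use the same method one level higher in the hierarchy.

**Theorem 2** *The following statements are equivalent.*

*(i) $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

*(ii) Some deterministic polynomial time algorithm using subset and superset queries exactly identifies $H(n,s)$ and outputs a circuit with at most $s$ gates.*

*(iii) Some deterministic polynomial time algorithm using all six types of queries exactly identifies $H(n,s)$ and outputs a circuit with at most $(1+\epsilon)s$ gates.*

PROOF: Clearly (ii) implies (iii).

Assume (iii). Given $\Psi$, compute $D$ and $s$ by Theorem 1. Run the algorithm with target $D$, stopping it if it exceeds its time bound. Since we have the circuit $D$, an NP oracle answers each of the six queries and finds counterexamples one bit at a time. Accept if the algorithm outputs a circuit with at most $(1+\epsilon)s$ gates that the oracle confirms to be equivalent to $D$.

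If $\Psi$ is true, the target is in $H(n,s)$ and we accept. If $\Psi$ is false, no acceptable circuit exists. This gives (i).

Assume (i). Then the whole polynomial hierarchy equals $\mathrm P^{\mathrm{NP}}$. Bshouty et al. (1996) prove that circuits can be exactly identified in deterministic polynomial time using a $\Sigma_3^p$ oracle and equivalence queries with polynomially larger circuits. A $\Sigma_2^p$ oracle then finds a smallest circuit equivalent to the answer. Under (i), an NP oracle suffices for both steps.

An equivalence query is simulated by a subset query and a superset query. The NP oracle can also be simulated by these queries, an idea due to the same authors. Indeed, let $\Gamma$ be a circuit on new variables. If $\Gamma$ is unsatisfiable, then both $\Gamma\subseteq L_*$ and $\neg\Gamma\supseteq L_*$ hold. If it is satisfiable, the first inclusion forces $L_*=U$ and the second forces $L_*=\emptyset$, so one of them fails. This gives (ii). ■

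A randomized algorithm in (iii) that succeeds with probability at least $2/3$ would similarly give $\Sigma_2^p\subseteq\mathrm{RP}^{\mathrm{NP}}$.

Exactness is essential here. Given random examples as well, the simulated NP oracle finds a circuit with at most $s$ gates that agrees with a sample. This achieves probably approximately correct identification in polynomial time (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987).

### 5.2 An unconditional lower bound for four queries

Lemma 4 of Angluin (1988) concerns a sunflower whose common union is not a hypothesis. The functions $F_W$ form an approximate sunflower of this kind, and the next proof is a version of the approximate fingerprint argument of Angluin (1990). Hellerstein and Raghavan (2005) prove unconditional bounds for DNF hypotheses with a limited number of terms.

**Theorem 3** *There is a constant $\delta>0$ such that the following holds for infinitely many pairs $n\le s$. Consider deterministic algorithms that use membership queries, arbitrary superset and disjointness queries, and equivalence queries with circuits of at most $(1+\epsilon)s$ gates. Every such algorithm that exactly identifies $H(n,s)$ makes at least $2^{s^\delta}$ queries in the worst case.*

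*The same holds with subset and exhaustiveness queries in place of superset and disjointness queries.*

PROOF: Apply Section 4.1 to the family of all giant sets of $G_N$. This family is described by a circuit of size polynomial in $N$ with no $y$-variables. So $s$ is polynomial in $N$, and the number of variables is

$$n=Z+2RN+N+|E|\le Z+2Rd\le s.$$

The candidates for the target are the functions $F_W$ with $|W|=k$. They belong to $H(n,s)$ by Lemma 4. A giant set is disjoint from at most a $4^{-k}$ fraction of these sets $W$. Thus at any one point, $F_W$ differs from $F_V$ for at most that fraction of them.

The adversary answers as if the target were $F_V$. By Lemma 5, every equivalence query has a counterexample. An answer of *yes* to a superset or disjointness query is correct for every candidate, because $F_W\subseteq F_V$. Every other answer is correct for all candidates that agree with $F_V$ at a single point, namely the queried point or the counterexample. Record that point.

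Suppose the algorithm halts after at most $4^k-2$ queries. If its output differs from $F_V$, record one further point at which they differ. Fewer than $4^k$ points have been recorded, so some $F_W$ agrees with $F_V$ at all of them. All the answers were correct for this $F_W$.

The output is not $F_W$. Either it differs from $F_W$ at the last recorded point, or it equals $F_V$, which is not in $H(n,s)$. Hence at least $4^k-1$ queries are necessary. For a suitable $\delta$ and all large $N$, this is at least $2^{s^\delta}$.

The second statement follows by complementing every set, since complementing the output gate does not change the size of a circuit. ■

## 6. Summary, remarks, and open questions

We have shown that circuit minimization is $\Sigma_2^p$-complete, even with a constant-factor gap. As a result, all six queries together cannot keep a polynomial time learner within the size of the target unless the polynomial hierarchy collapses. Table 1 collects the results on identification.

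*Table 1.* Identification of circuits with at most $s$ gates.

| *queries* | *restriction* | *result* | *reference* |
|---|---|---|---|
| subset, superset | output of polynomial size | randomized polynomial time | Bshouty et al. (1996) |
| subset, superset, sampling | approximate output with at most $s$ gates | polynomial time | 5.1 |
| all six | output with at most $(1+\epsilon)s$ gates | polynomial time if and only if $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$ | 5.1 |
| equivalence, membership, superset, disjointness | equivalence queries with at most $(1+\epsilon)s$ gates | at least $2^{s^\delta}$ queries | 5.2 |
| equivalence, membership, subset, exhaustiveness | equivalence queries with at most $(1+\epsilon)s$ gates | at least $2^{s^\delta}$ queries | 5.2 |

Theorem 1 concerns a function presented by a circuit. It does not establish the hardness of minimization from a truth table, because the merge introduces many new variables. Hirahara (2022) proves NP-hardness under randomized reductions for truth tables of partial functions. Cavalar, de Rezende, Gray, and Santhanam (2026) study the hardness of learning monotone circuits and approximating their size.

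Our constant $\epsilon$ is very small, while the majority vote enlarges a circuit by a factor that grows with $n$. Is minimization $\Sigma_2^p$-hard within every constant factor?

Theorem 3 leaves out the combination of subset and superset queries. If every query must come from $H(n,s)$, and computation time is unlimited, do polynomially many queries of the six types suffice?

## References

Aizenstein, H., Hegedüs, T., Hellerstein, L., & Pitt, L. (1998). Complexity theoretic hardness results for query learning. *Computational Complexity*, *7*, 19–53.

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, *2*, 319–342.

Angluin, D. (1990). Negative results for equivalence queries. *Machine Learning*, *5*, 121–150.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1987). Occam's razor. *Information Processing Letters*, *24*, 377–380.

Bshouty, N., Cleve, R., Gavaldà, R., Kannan, S., & Tamon, C. (1996). Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, *52*, 421–433.

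Buchfuhrer, D., & Umans, C. (2011). The complexity of Boolean formula minimization. *Journal of Computer and System Sciences*, *77*, 142–153.

Cavalar, B., de Rezende, S. F., Gray, M., & Santhanam, R. (2026). *ETH-hardness of learning monotone circuits and approximating their size* (arXiv:2607.12331).

Feldman, V. (2009). Hardness of approximate two-level logic minimization and PAC learning with membership queries. *Journal of Computer and System Sciences*, *75*, 13–26.

Gabber, O., & Galil, Z. (1981). Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, *22*, 407–420.

Hellerstein, L., & Raghavan, V. (2005). Exact learning of DNF formulas using DNF hypotheses. *Journal of Computer and System Sciences*, *70*, 435–470.

Hirahara, S. (2022). NP-hardness of learning programs and partial MCSP. *Proceedings of the Sixty-Third IEEE Symposium on Foundations of Computer Science* (pp. 968–979).

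Hoory, S., Linial, N., & Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, *43*, 439–561.

Ilango, R., Loff, B., & Oliveira, I. C. (2020). NP-hardness of circuit minimization for multi-output functions. *Proceedings of the Thirty-Fifth Computational Complexity Conference* (Article 22).

Meyer, A., & Stockmeyer, L. (1972). The equivalence problem for regular expressions with squaring requires exponential space. *Proceedings of the Thirteenth IEEE Symposium on Switching and Automata Theory* (pp. 125–129).

Nechiporuk, E. I. (1966). A Boolean function. *Soviet Mathematics Doklady*, *7*, 999–1000.

Pitt, L., & Valiant, L. (1988). Computational limitations on learning from examples. *Journal of the ACM*, *35*, 965–984.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *Proceedings of the Fortieth IEEE Symposium on Foundations of Computer Science* (pp. 465–474).

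Umans, C. (2001). The minimum equivalent DNF problem and shortest implicants. *Journal of Computer and System Sciences*, *63*, 597–611.
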